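\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]
\newtheorem{algorithm}{Algorithm}[section]

\title{Sharp inner iteration counts for nested forward-backward and Douglas-Rachford algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the two nested algorithms of Chaux, Pesquet and Pustelnik for minimizing the sum of a smooth and a nonsmooth convex function over a closed convex set. In the one they recommend, the $n$-th forward-backward step calls $M_n$ Douglas-Rachford iterations with relaxation $\tau$. Its weak convergence was proved when $M_n$ exceeds an unspecified threshold which depends on the data. We determine thresholds which are valid for all problems. When $\tau=2$, a nondecreasing threshold $(\overline M_n)$ is valid if and only if $\sum_n\overline M_n^{-1/2}<+\infty$. When $\tau<2$, the condition $\sum_n\overline M_n^{-1}<+\infty$ is enough, and linear growth is necessary already in the plane. In particular, a threshold of order $n^s$ is valid exactly for $s>1$ when $\tau=1$, and exactly for $s>2$ when $\tau=2$. For the other algorithm, the critical threshold is logarithmic and its constant is identified. The algorithms are not modified, and the qualification conditions are replaced by the existence of a Kuhn-Tucker point.
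\end{abstract}

\section{Introduction}

Variational methods for image recovery commonly combine a smooth data term, a nonsmooth penalty on frame coefficients, and a constraint on the pixel values. Let $\HH$ be a real Hilbert space and let $\Gamma_0(\HH)$ be the class of proper lower semicontinuous convex functions on $\HH$. The indicator function, projector and normal cone of a closed convex set $C$ are denoted by $\iota_C$, $P_C$ and $N_C$.

\begin{problem}\label{pb:main}
Let $C\subset\HH$ be closed and convex, let $f\in\Gamma_0(\HH)$, and let $g\colon\HH\to\RR$ be convex with a $\beta$-Lipschitz gradient, $\beta>0$. Assume that there is a Kuhn-Tucker point, that is, a point $\widehat x$ such that
\begin{equation}\label{eq:KT}
0\in N_C(\widehat x)+\partial f(\widehat x)+\nabla g(\widehat x).
\end{equation}
Minimize $f+g$ over $C$.
\end{problem}

Chaux, Pesquet and Pustelnik \cite{CPP} solved this problem by nesting the forward-backward and Douglas-Rachford methods, in either order (see also \cite{DFS}). They assumed the existence of a solution and an interiority condition on $C$ and $\dom f$, which together imply \eqref{eq:KT}. Their first method performs $N_m$ inner forward-backward steps at outer iteration $m$. The rule given in \cite[Proposition 4.1]{CPP} makes $N_m$ grow linearly in $m$ when the outer steps decay polynomially. Their second method, which was the faster one in their experiments, performs $M_n$ inner Douglas-Rachford steps at outer iteration $n$. According to \cite[Proposition 4.2]{CPP}, it converges if $M_n\ge\overline M_n$. The integers $\overline M_n$ depend on the problem and on the iterates, and no estimate of them is given.

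Later works followed three directions. Single-loop methods \cite{RFP,Condat,Vu,DY3} avoid inner iterations altogether. The nested schemes of \cite{CL,BPR} use a fixed number of inner iterations, but they rely on a dual gradient loop, a warm start of the dual variable and an average of the inner iterates. Finally, several error criteria are available for the forward-backward method. One may require summable error norms \cite{CW}, or summable square roots of the errors on the inner objective \cite{SLB}. One may also control a duality gap \cite{VSBV,BTB}, but in the present setting this gap can be infinite, since the inner loop need not return a point of $\dom f$.

To turn such criteria into iteration counts, a rate is needed for the last inner iterate. For a strongly convex problem and relaxation parameters bounded away from $0$ and $2$, Davis and Yin \cite[Theorem 2.1]{DY} bounded the squared error by $o(m^{-1/2})$ for the last iterate and by $o(m^{-1})$ for the best one, and asked whether this gap can be closed. Last-iterate bounds of order $m^{-1}$ are known when one function is smooth, which is the dual situation, for $\tau=1$ \cite[Theorem 3.2]{DY} and for $\tau\in[15/16,25/16]$ \cite{LH}. Even with this better rate, summability of the error norms calls for $\sum_nM_n^{-1/2}<+\infty$. We know of no lower bound on the required counts.

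Our aim is to find how many inner iterations the algorithms of \cite{CPP} need in order to converge on every problem. For nondecreasing thresholds, the answer is as follows, where $\rho$ is the contraction factor of the inner forward-backward loop.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & sufficient & necessary\\ \hline
Second method, $\tau=2$ & $\sum_n\overline M_n^{-1/2}<+\infty$ & $\sum_n\overline M_n^{-1/2}<+\infty$\\
Second method, $\tau=1$ & $\sum_n\overline M_n^{-1}<+\infty$ & $n/\overline M_n\to0$\\
Second method, $0<\tau<2$ & $\sum_n\overline M_n^{-1}<+\infty$ & $\sup_n n/\overline M_n<+\infty$\\
First method, $\tau=1$ & $\sum_m\rho^{2\overline N_m}<+\infty$ & $\sup_m m\rho^{2\overline N_m}<+\infty$\\ \hline
\end{tabular}
\end{center}

Section \ref{sec:inner} establishes an inequality for the last iterate of the inner Douglas-Rachford loop. In Section \ref{sec:nested}, the sufficient conditions are proved. The necessary ones are deduced in Section \ref{sec:sharp} from four examples, which are studied in the appendices. Standard facts of convex analysis are taken from \cite{BC}.

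\section{Iterative computation of the proximity operator of a sum}\label{sec:inner}

\subsection{Algorithm}

Let $f$ and $h$ be in $\Gamma_0(\HH)$, and let $x$ and $z_0$ be in $\HH$. To approximate $\prox_{f+h}x$, set, for every $m\in\NN$,
\begin{equation}\label{eq:inner}
p_m=\prox_{h/2}\Big(\frac{z_m+x}{2}\Big),\qquad
y_m=\prox_f(2p_m-z_m),\qquad
z_{m+1}=z_m+\tau_m(y_m-p_m).
\end{equation}
For $h=\iota_C$, this is the inner loop of \cite{CPP}. Two regimes will be distinguished.

\begin{assumption}\label{as:tau}
One of the following holds.
\begin{enumerate}
\item $0<\underline\tau\le\tau_m\le\overline\tau<2$ for every $m$. We then set $\alpha=1$.
\item $\tau_m\equiv2$ (Peaceman-Rachford case). We then set $\alpha=1/2$.
\end{enumerate}
\end{assumption}

In this section, $c$ denotes a constant which depends at most on $\underline\tau$ and $\overline\tau$, and which may change from line to line.

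\subsection{Some properties of the iterates}\label{sec:prop}

In this subsection, we suppose that
\begin{equation}\label{eq:norm}
h\ge h(0)=0\qquad\text{and}\qquad f\ge f(0)=0.
\end{equation}
The conjugates $h^*$ and $f^*$ are then nonnegative. We write $\Delta p_m=p_{m+1}-p_m$, and similarly for other sequences. Set $t_m=\tau_m/2$, $r_m=y_m-p_m$, and
\[
v_m=x+z_m-2p_m\in\partial h(p_m),\qquad b_m=p_m-z_m-r_m\in\partial f(y_m).
\]
Then
\begin{equation}\label{eq:lin}
x=v_m+b_m+y_m,\qquad \tau_mr_m=\Delta z_m=2\Delta p_m+\Delta v_m,
\end{equation}
and, by monotonicity, $\scal{\Delta p_m}{\Delta v_m}\ge0$ and $\scal{\Delta y_m}{\Delta b_m}\ge0$. Define
\begin{gather*}
\Phi(v,b)=h^*(v)+f^*(b)+\tfrac12\|x-v-b\|^2,\qquad \Phi_m=\Phi(v_m,b_m),\\
Q_m=h^*(v_m)+\|p_m\|^2,\qquad e_m=\|x-p_m\|^2+2h(p_m)+2f(y_m).
\end{gather*}
The function $\Phi$ is the dual objective of the problem defining $\prox_{f+h}x$. Item (iii) below is a form of the descent property of the Douglas-Rachford envelope \cite{PSB,TP} for this dual problem.

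\begin{lemma}\label{le:basic}
Let $\tau_m\in\,]0,2]$ for every $m$, and let $(v,b)\in\HH^2$. Then the following hold.
\begin{enumerate}
\item For all $k$ and $m$, with $\zeta=z_k-z_m$,
\[
\|p_k-p_m\|^2\le Q_k-Q_m-\scal{p_m}{\zeta}\le\|p_k-p_m\|^2+\scal{p_k-p_m}{v_k-v_m}\le\tfrac14\|\zeta\|^2.
\]
\item $Q_{m+1}\le(1-t_m)Q_m+2t_m\Phi_m$.
\item $\Phi_m-\Phi_{m+1}\ge\frac{2-\tau_m}{\tau_m}\big(\scal{\Delta p_m}{\Delta v_m}+\frac12\|\Delta v_m\|^2\big)+\frac12\|\Delta b_m\|^2$.
\item $\Phi_k-\frac12\|r_k\|^2-\Phi(v,b)\le\scal{r_k}{b_k-b}$.
\item $2\Phi_k-\|r_k\|^2-\|x\|^2+e_k=2\scal{r_k}{b_k}$.
\item For $m\le M$,
\begin{multline*}
\sum_{k=m}^M\Big(\tau_k\scal{r_k}{b_k-b}+\tau_k(1-t_k)\|r_k\|^2+\|\Delta p_k\|^2\Big)+\tfrac18\|z_{M+1}-z_m\|^2\\
\le2\|z_m-p_m+b\|^2.
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{proof}
We use repeatedly that $p_k\in\partial h^*(v_k)$ and $y_k\in\partial f^*(b_k)$.

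(i): The difference $h^*(v_k)-h^*(v_m)$ lies between $\scal{p_m}{v_k-v_m}$ and $\scal{p_k}{v_k-v_m}$. Add $\|p_k\|^2-\|p_m\|^2$ and use $\zeta=2(p_k-p_m)+v_k-v_m$.

(ii): By (i), $Q_{m+1}\le h^*(v_m)+\|p_m+t_mr_m\|^2\le(1-t_m)Q_m+t_m\big(h^*(v_m)+\|y_m\|^2\big)$.

(iii): Since $\Delta y_m=-\Delta v_m-\Delta b_m$,
\begin{align*}
\Phi_m-\Phi_{m+1}&\ge-\scal{p_{m+1}}{\Delta v_m}-\scal{y_{m+1}}{\Delta b_m}+\tfrac12\|y_m\|^2-\tfrac12\|y_{m+1}\|^2\\
&=\scal{y_m-p_{m+1}}{\Delta v_m}-\tfrac12\|\Delta v_m\|^2+\tfrac12\|\Delta b_m\|^2.
\end{align*}
By \eqref{eq:lin}, $y_m-p_{m+1}=\big((2-\tau_m)\Delta p_m+\Delta v_m\big)/\tau_m$, whence the result.

(iv): We have
\[
\Phi(v,b)\ge h^*(v_k)+\scal{p_k}{v-v_k}+f^*(b_k)+\scal{y_k}{b-b_k}+\scal{p_k}{x-v-b}-\tfrac12\|p_k\|^2.
\]
By \eqref{eq:lin}, the right-hand side equals $\Phi_k-\frac12\|r_k\|^2+\scal{r_k}{b-b_k}$.

(v): The Fenchel equalities give $2\Phi_k+2h(p_k)+2f(y_k)=2\scal{x-y_k}{p_k}+\|y_k\|^2+2\scal{r_k}{b_k}$. Add $\|x-p_k\|^2-\|x\|^2$ to both sides.

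(vi): The $k$-th term of the sum equals
\[
\scal{p_k}{\Delta z_k}+\|\Delta p_k\|^2+\tfrac12\|z_k+b\|^2-\tfrac12\|z_{k+1}+b\|^2,
\]
and its first two terms add up to at most $\Delta Q_k$ by (i). Let $\zeta=z_{M+1}-z_m$. After telescoping, the upper bound in (i) shows that the sum is at most $-\scal{z_m-p_m+b}{\zeta}-\frac14\|\zeta\|^2$. Young's inequality concludes the proof.
\end{proof}

\subsection{An inequality for the last iterate}

The exact operator $\prox_{f+h}$ is nonexpansive. The next result measures how much of this property is lost by stopping \eqref{eq:inner} early.

\begin{proposition}\label{p:last}
Suppose that Assumption \ref{as:tau} holds. Let $\overline v\in\partial h(\overline p)$ and $\overline b\in\partial f(\overline p)$, and set $\overline x=\overline p+\overline v+\overline b$ and $\overline z=\overline p-\overline b$. Define
\[
D_h(p)=h(p)-h(\overline p)-\scal{\overline v}{p-\overline p},\qquad D_f(y)=f(y)-f(\overline p)-\scal{\overline b}{y-\overline p},
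\]
\[
\EE=\inf_{(p,y)\in\HH^2}\ \|x-\overline x-(p-\overline p)\|^2+\|y-p\|^2+2D_h(p)+2D_f(y)\ \ge0.
\]
Then, for every $m\in\NN$,
\begin{equation}\label{eq:last}
\|p_m-\overline p\|^2+\EE\le\|x-\overline x\|^2+c\,\frac{\|x-\overline x\|^2+\|z_0-\overline z\|^2}{(m+1)^\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
The sequences $p_m-\overline p$, $y_m-\overline p$ and $z_m-\overline z$ satisfy \eqref{eq:inner} with $x-\overline x$, $D_h(\overline p+\cdot)$ and $D_f(\overline p+\cdot)$ in place of $x$, $h$ and $f$. We may thus assume that $\overline p=\overline v=\overline b=0$ and that \eqref{eq:norm} holds. Then $\EE\le\|x\|^2$.

Let $R^2=\|x\|^2+\|z_0\|^2$. Both proximity operators in \eqref{eq:inner} are nonexpansive and fix $0$, so $p_0$, $y_0$, $r_0$, $v_0$ and $b_0$ have norm at most $cR$. Since $h^*(v_0)\le\scal{v_0}{p_0}$ and $f^*(b_0)\le\scal{b_0}{y_0}$, Lemma \ref{le:basic}(ii) and (iii) give
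\begin{equation}\label{eq:bdd}
(\forall m\in\NN)\qquad0\le\Phi_{m+1}\le\Phi_m\le cR^2,\qquad\|p_m\|^2\le Q_m\le cR^2.
\end{equation}

Fix $M\in\NN$ and set $T=\sum_{k=0}^M\tau_k$. The means of $(y_k)_{k\le M}$ and $(p_k)_{k\le M}$ with weights $\tau_k/T$ differ by $(z_{M+1}-z_0)/T$. Hence
\[
\sum_{k=0}^M\tau_ke_k+\tfrac14\|z_{M+1}-z_0\|^2\ge T\EE-4\|x\|^2.
\]
Indeed, this follows from Jensen's inequality if $T\ge4$, and the right-hand side is nonpositive otherwise. Together with Lemma \ref{le:basic}(v) and (vi), for $m=0$ and $b=0$, this yields
\begin{equation}\label{eq:sum}
\sum_{k=0}^M\tau_k\big(2\Phi_k-\|x\|^2+\EE\big)\le cR^2+\sum_{k=0}^M\big(\tau_k(\tau_k-1)\|r_k\|^2-2\|\Delta p_k\|^2\big).
\end{equation}

\medskip\noindent\emph{Case of Assumption \ref{as:tau}(i).}
Since $\tau_k(\tau_k-1)\le\tau_k^2/2$, \eqref{eq:lin} and Lemma \ref{le:basic}(iii) bound the $k$-th term on the right of \eqref{eq:sum} by
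\[
2\scal{\Delta p_k}{\Delta v_k}+\tfrac12\|\Delta v_k\|^2\le\frac{2\overline\tau}{2-\overline\tau}(\Phi_k-\Phi_{k+1}).
\]
By \eqref{eq:bdd}, it follows that $2\Phi_M\le\|x\|^2-\EE+cR^2/(M+1)$. For $m\ge M$, Lemma \ref{le:basic}(ii) gives
\[
\|p_m\|^2\le Q_m\le2\Phi_M+(1-\underline\tau/2)^{m-M}Q_M.
\]
The choice $M=\lfloor m/2\rfloor$ leads to \eqref{eq:last}.

\medskip\noindent\emph{Case of Assumption \ref{as:tau}(ii).}
Here $r_m$ need not tend to $0$, and its contribution must be removed from $\Phi_m$. Set
\[
\Psi_m=\Phi_m-\tfrac12\|r_{m+1}\|^2,\qquad d_m=\tfrac12\|r_m\|^2-\tfrac12\|r_{m+1}\|^2,\qquad\omega_m=\|r_m+r_{m+1}\|.
\]
We have $\Delta v_m=2r_m-2\Delta p_m$, $\Delta b_m=\Delta p_m-r_m-r_{m+1}$ and $\Delta y_m=\Delta p_m+\Delta r_m$. Therefore
\begin{equation}\label{eq:d}
2d_m=\|\Delta p_m\|^2+\scal{\Delta p_m}{\Delta v_m}+\scal{\Delta y_m}{\Delta b_m},
\end{equation}
which is a sum of three nonnegative terms. From \eqref{eq:d} and Lemma \ref{le:basic}(iii),
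\[
\sum_m\omega_m^2=\sum_m\|\Delta p_m-\Delta b_m\|^2\le2\|r_0\|^2+4\Phi_0\le cR^2.
\]
The map $z_m\mapsto z_{m+1}$ is a fixed composition of two reflected proximity operators, hence it is nonexpansive. Thus $2\omega_m=\|z_{m+2}-z_m\|$ is nonincreasing, and
\begin{equation}\label{eq:omega}
\omega_m\le\frac{cR}{\sqrt{m+1}},\qquad0\le d_m\le\|r_0\|\,\omega_m\le\frac{cR^2}{\sqrt{m+1}}.
\end{equation}

Let $\widetilde v_m=(v_m+v_{m+1})/2$, so that $x-\widetilde v_m-b_m=p_{m+1}$. Lemma \ref{le:basic}(i) and \eqref{eq:d} give $Q_{m+1}\le h^*(v_m)+\|y_m\|^2-\|r_{m+1}\|^2$. By convexity of $h^*$,
\begin{equation}\label{eq:Psi}
\tfrac12\|p_{m+1}\|^2\le\Phi(\widetilde v_m,b_m)\le\tfrac12\big(h^*(v_m)+Q_{m+1}\big)+f^*(b_m)\le\Psi_m.
\end{equation}
Lemma \ref{le:basic}(iv), applied at $(\widetilde v_m,b_m)$, then shows that
\begin{equation}\label{eq:comp}
(\forall(k,m)\in\NN^2)\qquad\Psi_k-\Psi_m\le\scal{r_k}{b_k-b_m}+d_k.
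\end{equation}

Let $M\ge4$, and let $A_\ell$ be the mean of $\Psi_{M-\ell+1},\dots,\Psi_M$. By \eqref{eq:sum} and $\sum_kd_k\le cR^2$,
\begin{equation}\label{eq:A1}
2A_{M+1}\le\|x\|^2-\EE+cR^2/(M+1).
\end{equation}
We first shorten this mean by the suffix averaging argument of \cite{SZ}. Sum \eqref{eq:comp} over $k$ and apply Lemma \ref{le:basic}(vi) with $b=b_m$, for which $z_m-p_m+b=-r_m$. This gives $\sum_{k=m}^M(\Psi_k-\Psi_m)\le cR^2$ for every $m\le M$. For $m=M-\ell$, the left-hand side equals $\ell(\ell+1)(A_\ell-A_{\ell+1})$. With $L=\lceil\sqrt M\rceil$, we deduce that
\begin{equation}\label{eq:A2}
A_L\le A_{M+1}+cR^2/\sqrt M.
\end{equation}

It remains to compare $\Psi_M$ with $A_L$. Let $M-L<m\le M$. Then $m\ge M/2$ and, by \eqref{eq:bdd} and \eqref{eq:omega},
\[
\|b_M-b_m\|\le\|p_M-p_m\|+\sum_{k=m}^{M-1}\omega_k\le cR.
\]
Adding \eqref{eq:comp} for the pairs $(M,m)$, $(M+1,m)$ and $(M,M+1)$, we get
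\[
2(\Psi_M-\Psi_m)\le\scal{r_M+r_{M+1}}{b_M-b_m}+\scal{\Delta r_M}{\Delta b_M}+2d_M+d_{M+1}.
\]
In addition, $\scal{\Delta r_M}{\Delta b_M}=\scal{\Delta y_M}{\Delta b_M}-\scal{\Delta p_M}{\Delta b_M}\le2d_M+\omega_M^2/4$. Hence \eqref{eq:omega} yields $\Psi_M\le A_L+cR^2/\sqrt M$. With \eqref{eq:Psi}, \eqref{eq:A1} and \eqref{eq:A2}, this proves \eqref{eq:last} at index $M+1$. The indices $m\le4$ are covered by \eqref{eq:bdd}.
\end{proof}

\subsection{Discussion}

Taking $\overline x=x$ shows that, under Assumption \ref{as:tau}(i), $\|p_m-\prox_{f+h}x\|^2=O(1/m)$ whenever $x$ is in the range of $\Id+\partial f+\partial h$. Proposition \ref{p:last} contains more than this error bound. An arbitrary error of norm $m^{-1/2}$ can increase the squared distance to a remote point $\overline p$ by a quantity of order $m^{-1/2}$, whereas the Douglas-Rachford error increases it by $O(1/m)$ only. We will see that this advantage is lost when $\tau_m\equiv2$.

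\section{Convergence of the nested algorithms for $f+g+\iota_C$}\label{sec:nested}

\subsection{First method: forward-backward steps inside a Douglas-Rachford loop}

\begin{algorithm}[{\cite[Algorithm 4.1]{CPP}}]\label{al:one}
Fix $\kappa>0$, $\underline\gamma\in\,]0,2/(\kappa\beta)[$, $\underline\lambda\in\,]0,1]$ and $z_0=z_{-1/2}\in C$. For $m=0,1,\dots$
\begin{itemize}
\item[1.] Set $x_{m,0}=z_{m-1/2}$.
\item[2.] For $n=0,\dots,N_m-1$, with $\gamma_{m,n}\in[\underline\gamma,2/(\kappa\beta)[$ and $\lambda_{m,n}\in[\underline\lambda,1]$, set
\[
x_{m,n+1}=(1-\lambda_{m,n})x_{m,n}+\lambda_{m,n}P_C\Big(\frac{x_{m,n}+\gamma_{m,n}(z_m-\kappa\nabla g(x_{m,n}))}{1+\gamma_{m,n}}\Big).
\]
\item[3.] Set $z_{m+1/2}=x_{m,N_m}$ and $z_{m+1}=z_m+\tau_m\big(\prox_{\kappa f}(2z_{m+1/2}-z_m)-z_{m+1/2}\big)$.
\end{itemize}
\end{algorithm}

Let $J=\prox_{\iota_C+\kappa g}$ and $\rho=1-\underline\lambda\,\underline\gamma/(1+\underline\gamma)$. It is shown in \cite[Proposition 3.3]{CPP} that
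\begin{equation}\label{eq:contr}
\varepsilon_m:=\|z_{m+1/2}-Jz_m\|\le\rho^{N_m}\|z_{m-1/2}-Jz_m\|.
\end{equation}
The following result adapts to \eqref{eq:contr} the square-summable relative error criteria of \cite{HanHe,NWY}. Its interest lies in the matching lower bound given in Section \ref{sec:sharp}.

\begin{proposition}\label{p:one}
Suppose that $0<\tau_m\le\overline\tau<2$, $\sum_m\tau_m=+\infty$ and $\sum_m\rho^{2N_m}<+\infty$. Then $(z_m)$ converges weakly to a point $z$ such that $Jz$ solves Problem \ref{pb:main}.
\end{proposition}

\begin{proof}
The operator $S=\frac12\Id+\frac12(2\prox_{\kappa f}-\Id)(2J-\Id)$ is firmly nonexpansive. By \eqref{eq:KT}, it has a fixed point $\widehat z$. Set $a_m=\|z_m-\widehat z\|$, $s_m=\tau_m\|Sz_m-z_m\|$, $\mu=(2-\overline\tau)/\overline\tau$ and $\varrho_m=\rho^{N_m}$. The point $z_{m+1}$ lies within $2\varepsilon_m$ of $z_m+\tau_m(Sz_m-z_m)$. Using \eqref{eq:contr} and the nonexpansiveness of $J$, we get
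\[
a_{m+1}\le(a_m^2-\mu s_m^2)^{1/2}+2\varepsilon_m,\qquad\varepsilon_{m+1}\le\varrho_{m+1}(3\varepsilon_m+s_m).
\]
Let $V_m=a_m+4\varepsilon_m$. As soon as $\varrho_{m+1}\le1/12$, the Cauchy-Schwarz inequality gives
\[
V_{m+1}+\varepsilon_m\le(1+16\varrho_{m+1}^2/\mu)^{1/2}\,V_m.
\]
Hence $(V_m)$ is bounded and $\sum_m\varepsilon_m<+\infty$. The Douglas-Rachford theorem \cite[Corollary 5.2]{Com} gives the stated conclusion under \eqref{eq:KT} whenever $\sum_m\tau_m(2-\tau_m)=+\infty$ and $\sum_m\tau_m\varepsilon_m<+\infty$, and both conditions hold.
\end{proof}

\subsection{Second method: Douglas-Rachford steps inside a forward-backward loop}

\begin{algorithm}[{\cite[Algorithm 4.2]{CPP}}]\label{al:two}
Fix $x_0\in C$ and parameters $0<\underline\gamma\le\gamma_n\le\overline\gamma<2/\beta$ and $0<\underline\lambda\le\lambda_n\le1$. For $n=0,1,\dots$
\begin{itemize}
\item[1.] Set $x_n'=x_n-\gamma_n\nabla g(x_n)$ and $z_{n,0}=2\prox_{\gamma_nf}x_n'-x_n'$.
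\item[2.] For $m=0,\dots,M_n-1$, set
\[
p_{n,m}=P_C\Big(\frac{z_{n,m}+x_n'}2\Big),\quad z_{n,m+1}=z_{n,m}+\tau_{n,m}\big(\prox_{\gamma_nf}(2p_{n,m}-z_{n,m})-p_{n,m}\big).
\]
\item[3.] Set $x_{n+1}=x_n+\lambda_n(p_{n,M_n-1}-x_n)$.
\end{itemize}
\end{algorithm}

In \cite{CPP}, the inner loop is also exited when it becomes stationary. This does not change its output.

\begin{proposition}\label{p:two}
Suppose that one of the following holds:
\begin{enumerate}
\item $0<\underline\tau\le\tau_{n,m}\le\overline\tau<2$ for all $n$ and $m$, and $\sum_nM_n^{-1}<+\infty$;
\item $\tau_{n,m}\equiv2$ and $\sum_nM_n^{-1/2}<+\infty$.
\end{enumerate}
Then $(x_n)$ lies in $C$ and converges weakly to a solution to Problem \ref{pb:main}.
\end{proposition}

\begin{proof}
The iterates are convex combinations of points of $C$. Let $\widehat x$ be any Kuhn-Tucker point, with $\widehat v\in N_C(\widehat x)$, $\widehat b\in\partial f(\widehat x)$ and $\widehat v+\widehat b+\nabla g(\widehat x)=0$. Set
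\[
a_n=\|x_n-\widehat x\|^2,\qquad G_n=\nabla g(x_n)-\nabla g(\widehat x),\qquad w_n=x_n-\widehat x-\gamma_nG_n.
\]
Since $\nabla g$ is $1/\beta$-cocoercive, $\|w_n\|^2\le a_n-\mu\|G_n\|^2$, where $\mu=\underline\gamma(2/\beta-\overline\gamma)$.

Apply Proposition \ref{p:last} to $\iota_C$ and $\gamma_nf$, with $x=x_n'$ and $(\overline p,\overline v,\overline b)=(\widehat x,\gamma_n\widehat v,\gamma_n\widehat b)$. Let $\EE_n$ be the corresponding value of $\EE$. Here $x-\overline x=w_n$. The points $z_{n,0}$ and $\overline z$ are the images of $x_n'$ and $\widehat x+\gamma_n\widehat b$ under the nonexpansive operator $2\prox_{\gamma_nf}-\Id$, so $\|z_{n,0}-\overline z\|\le\|w_n+\gamma_n\widehat v\|$. By convexity of $\|\cdot\|^2$,
\[
a_{n+1}+\underline\lambda\big(\EE_n+\mu\|G_n\|^2\big)\le a_n+cM_n^{-\alpha}\big(a_n+\overline\gamma^2\|\widehat v\|^2\big).
\]
As $\sum_nM_n^{-\alpha}<+\infty$, the sequence $(a_n)$ is bounded and the last term is summable. Thus $(a_n)$ converges, $\EE_n\to0$ and $G_n\to0$.

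Consider the nonnegative, weakly lower semicontinuous functions
\[
B_C=\iota_C-\scal{\widehat v}{\cdot-\widehat x},\quad B_f=f-f(\widehat x)-\scal{\widehat b}{\cdot-\widehat x},\quad B_g=g-g(\widehat x)-\scal{\nabla g(\widehat x)}{\cdot-\widehat x}.
\]
By the definition of $\EE_n$, there are points $p_n$ and $y_n$ such that $p_n-x_n\to0$, $y_n-x_n\to0$ and $B_C(p_n)+B_f(y_n)\to0$. Moreover, $B_g(x_n)\le\scal{G_n}{x_n-\widehat x}\to0$. The three functions therefore vanish at every weak cluster point $\widetilde x$ of $(x_n)$, which minimizes each of them. This means that $\widehat v\in N_C(\widetilde x)$, $\widehat b\in\partial f(\widetilde x)$ and $\nabla g(\widetilde x)=\nabla g(\widehat x)$.

So every weak cluster point is a Kuhn-Tucker point, and the distance from $x_n$ to every Kuhn-Tucker point converges. By Opial's lemma, $(x_n)$ converges weakly to such a point, which is a solution.
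\end{proof}

\begin{remark}\
\begin{enumerate}
\item The integers $M_n$ need not be monotone and may be chosen during the run. The proof also applies with any $h\in\Gamma_0(\HH)$ in place of $\iota_C$, provided that $P_C$ is replaced by $\prox_{\gamma_nh/2}$.
\item The proof only requires $g\in\Gamma_0(\HH)$ to be differentiable near $C$, with a gradient which is $1/\beta$-cocoercive on $C$. This covers the quadratic extensions used in \cite[Section 5]{CPP} for Poisson and signal-dependent Gaussian noise. For these restoration problems and $\tau_{n,m}\equiv1$, the choice $M_n=\lceil(n+1)\ln^2(n+2)\rceil$ guarantees convergence whatever the image, the blur and the frame.
\end{enumerate}
\end{remark}

\section{Optimality of the iteration counts}\label{sec:sharp}

In the following examples, $(\overline M_n)$ and $(\overline N_m)$ are arbitrary nondecreasing sequences of positive integers, and $g=0$. The first three concern Algorithm \ref{al:two} with $\gamma_n\equiv\lambda_n\equiv1$. In each of them, $C$ is a closed subspace, $f$ is finite and continuous, and a solution exists. All the assumptions made on the problem in \cite[Proposition 4.2]{CPP} are thus satisfied.

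\begin{example}\label{ex:plane}
Suppose that $\sup_nn/\overline M_n=+\infty$. There is a problem in $\RR^2$ such that, for $M_n=\overline M_n$ and any parameters $\tau_{n,m}\in\,]0,2]$, $\|x_n\|\to+\infty$ (see Appendix \ref{ap:plane}).
\end{example}

\begin{example}\label{ex:DR}
Suppose that $n/\overline M_n\not\to0$. There are a problem in $\ell^2$ and integers $M_n\ge\overline M_n$ such that, for $\tau_{n,m}\equiv1$, $(x_n)$ is unbounded (see Appendix \ref{ap:DR}).
\end{example}

\begin{example}\label{ex:PR}
Suppose that $\sum_n\overline M_n^{-1/2}=+\infty$. There are a problem in $\ell^2$ and integers $M_n\ge\overline M_n$ such that, for $\tau_{n,m}\equiv2$, $(x_n)$ is bounded and does not converge weakly (see Appendix \ref{ap:PR}).
\end{example}

The last example concerns Algorithm \ref{al:one} with $\tau_m\equiv1$, $\gamma_{m,n}\equiv\underline\gamma$ and $\lambda_{m,n}\equiv\underline\lambda$. It satisfies \eqref{eq:KT}, but not the interiority conditions of \cite{CPP}.

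\begin{example}\label{ex:one}
Suppose that $\sup_mm\rho^{2\overline N_m}=+\infty$. There are closed subspaces $C$ and $D$ of $\ell^2$ and integers $N_m\ge\overline N_m$ such that, for $f=\iota_D$, $(z_m)$ is unbounded (see Appendix \ref{ap:one}).
\end{example}

Call $(\overline M_n)$ a \emph{valid threshold} for the relaxation $\tau$ if Algorithm \ref{al:two} with $\tau_{n,m}\equiv\tau$ converges weakly to a solution whenever $M_n\ge\overline M_n$ for all $n$, on every instance of Problem \ref{pb:main} and for every admissible choice of $x_0$, $(\gamma_n)$ and $(\lambda_n)$. Valid thresholds $(\overline N_m)$ for Algorithm \ref{al:one} are defined in the same way, for fixed $\underline\gamma$ and $\underline\lambda$, by the conclusion of Proposition \ref{p:one}.

\begin{theorem}\label{t:main}
Let $(\overline M_n)$ and $(\overline N_m)$ be nondecreasing sequences of positive integers.
\begin{enumerate}
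\item For $\tau=2$, $(\overline M_n)$ is valid if and only if $\sum_n\overline M_n^{-1/2}<+\infty$. The same condition characterizes the thresholds which are valid for all $\tau\in\,]0,2]$.
\item For $\tau\in\,]0,2[$, $(\overline M_n)$ is valid if $\sum_n\overline M_n^{-1}<+\infty$, and only if $\sup_nn/\overline M_n<+\infty$. For $\tau=1$, it is valid only if $n/\overline M_n\to0$.
\item For $\tau=1$, $(\overline N_m)$ is valid if $\sum_m\rho^{2\overline N_m}<+\infty$, and only if $\sup_mm\rho^{2\overline N_m}<+\infty$.
\end{enumerate}
In particular, $\overline M_n=\lceil(n+1)^s\rceil$ is valid for $\tau=1$ if and only if $s>1$, and for $\tau=2$ if and only if $s>2$. The threshold $\overline N_m=\lceil s\ln(m+2)/\ln(1/\rho)\rceil$ is valid for $s>1/2$ and is not valid for $0<s<1/2$.
\end{theorem}

\begin{proof}
The sufficient conditions are given by Propositions \ref{p:one} and \ref{p:two}. The necessary ones follow from Example \ref{ex:PR} for (i), from Examples \ref{ex:plane} and \ref{ex:DR} for (ii), and from Example \ref{ex:one} for (iii).
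\end{proof}

\section{Conclusion}

The data-dependent iteration counts of \cite{CPP} have been replaced by explicit ones, whose order of growth cannot be lowered. For the second method, the critical growth is linear when $\tau<2$ and quadratic when $\tau=2$. In the latter case, the valid nondecreasing thresholds have been completely characterized.

Some questions remain open. In Theorem \ref{t:main}(ii) and (iii), borderline sequences such as $\overline M_n\sim n\ln n$ are not decided. Nonconstant relaxation parameters whose supremum is $2$ are allowed in \cite{CPP} but are not covered here. Finally, Examples \ref{ex:plane}--\ref{ex:PR} have many solutions, so they do not rule out smaller counts when the minimizer is unique.

\appendix

\section{Study of Example \ref{ex:plane}}\label{ap:plane}

We begin with a reduction which is also used in Appendices \ref{ap:DR} and \ref{ap:PR}. Let $C$ be a closed subspace and let $u_0\in C^\perp$. Let $\varphi\colon\HH\to[0,+\infty[$ be convex and continuous, and vanish at some point of $C$. Take $f=\varphi-\scal{u_0}{\cdot}$ and $g=0$. That point is then a solution, and \eqref{eq:KT} holds by the sum rule.

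Let $\gamma_n\equiv\lambda_n\equiv1$. Fix $n$ and write $\tau_j=\tau_{n,j}$ and $\tau_{-1}=2$. Define
\begin{equation}\label{eq:red}
Y_j=\prox_\varphi(x_n+u_j),\qquad u_{j+1}=u_j-\tau_{j-1}P_{C^\perp}Y_j.
\end{equation}
Since $\prox_f=\prox_\varphi(\cdot+u_0)$, an induction gives $z_{n,j}=2p_{n,j}-x_n+u_0-u_{j+1}$ and
\begin{equation}\label{eq:red2}
p_{n,0}=P_CY_0,\qquad p_{n,j+1}=\Big(1-\frac{\tau_j}2\Big)p_{n,j}+\frac{\tau_j}2P_CY_{j+1}.
\end{equation}
Thus $x_{n+1}$ is a convex combination of $P_CY_0,\dots,P_CY_{M_n-1}$.

\medskip
For Example \ref{ex:plane}, choose $n_1<n_2<\cdots$ such that $m_i:=\overline M_{n_i}\le8^{-i}n_i$, and set $s_i=2^{-i-4}/m_i$. Let $C=\RR\times\{0\}$, identify $C$ and $C^\perp$ with $\RR$, and take $x_0=1$, $u_0=1$ and
\[
\varphi(X,\xi)=\sum_{i\ge1}2^{-i}\big(\xi-s_i(1-e^{-X})\big)_+.
\]
Suppose that $x_n\ge1$ and write $Y_j=(X_j,\xi_j)$. The optimality conditions read
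\[
u_j=\xi_j+\sum_{i\ge1}2^{-i}\vartheta_{j,i},\qquad X_j=x_n+e^{-X_j}\sum_{i\ge1}2^{-i}s_i\vartheta_{j,i}.
\]
Here $\vartheta_{j,i}\in[0,1]$ equals $1$ if $\xi_j>s_i(1-e^{-X_j})$ and $0$ if $\xi_j<s_i(1-e^{-X_j})$. In particular, $x_n\le X_j\le x_n+1$.

If $0<u_j\le2^{1-k}$, then $0\le\xi_j\le s_k$. Indeed, $\xi_j<0$ would give $u_j=\xi_j<0$, and $\xi_j>s_k$ would give $u_j>\sum_{i\ge k}2^{-i}=2^{1-k}$. Choosing $k$ such that $2^{-k}<u_j\le2^{1-k}$, we get $\frac78u_j\le u_{j+1}\le u_j$.

Fix $i$. The first $u_j$ which does not exceed $2^{1-i}$ is therefore at least $\frac742^{-i}$, and each later step removes at most $2s_i$. Hence $u_j\ge\frac{13}82^{-i}$ for $j\le m_i$. For these indices, $\vartheta_{j,i}\ge1/2$. Otherwise, since $(s_k)$ is strictly decreasing, $\vartheta_{j,k}$ would vanish for $k<i$, and $u_j\le s_i+\frac322^{-i}<\frac{13}82^{-i}$.

For $n<n_i$, we have $M_n\le m_i$, and \eqref{eq:red2} yields
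\[
e^{x_{n+1}}-e^{x_n}\ge e^{x_n}(x_{n+1}-x_n)\ge e^{-1}2^{-i-1}s_i=\frac{4^{-i}}{32\,e\,m_i}.
\]
It follows that $e^{x_{n_i}}\ge2^i/(32e)$. As $(x_n)$ is nondecreasing, $x_n\to+\infty$.

\section{Study of Example \ref{ex:DR}}\label{ap:DR}

The iterates will raise their coordinates from $0$ to $1$, one after the other. The first few inner steps detect the current coordinate, and the remaining ones push it upwards.

There is an even integer $\Lambda$ such that $\overline M_n\le\Lambda n/2$ for infinitely many $n$. Among these, we will select a rapidly increasing sequence $(n_i)_{i\ge1}$ with $n_{i+1}\ge2n_i$. Set $n_0=0$ and $m_i=\Lambda n_i/2$, and take $M_n=m_i$ on the block $n_{i-1}\le n<n_i$. Then $M_n\ge\overline M_n$, and the $i$-th block has at least $m_i/\Lambda$ elements.

For $\epsilon>0$, define $\kappa_0=0$, $\kappa_1=2\epsilon/(1+5\epsilon^2)$ and $\kappa_{j+1}=(\kappa_j+\epsilon)/(1+5\epsilon^2)$ for $j\ge1$. As $\kappa_j\to1/(5\epsilon)$, we can fix $\epsilon$ and $K\ge1$ such that $\kappa:=\kappa_K\ge2\Lambda+4$. We require that $m_1>K$.

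Let $\HH=\ell^2\times\RR\times\ell^2$, with elements $(X,\zeta,\xi)$, and identify $C=\ell^2\times\{0\}\times\{0\}$ with $\ell^2$. Define an affine map $A$ by $(AX)_k=X_{k-1}-X_{k+1}$ for $k\ge1$, with the convention $X_0=1$. Its linear part $A_0$ has norm at most $2$, so $P=\epsilon^2(5\,\Id-A_0A_0^*)$ is positive and invertible. With $\phi(t)=1+\min(t,1)$ and a large constant $H$, set
\begin{align*}
q(X,\xi)&=\tfrac12\scal{\xi+\epsilon AX}{P^{-1}(\xi+\epsilon AX)},\\
\chi(\zeta)&=\tfrac H2\big(\zeta-\tfrac{3H}4\big)+(K+1)H(\zeta-H)_+,\\
\psi(X,\xi)&=2\kappa\,\big\|\big((\xi_k-\phi(X_k)/m_k)_+\big)_{k\ge1}\big\|.
\end{align*}
Take $\varphi=\max(q+\chi,\psi)$, $u_0=(0,(K+\frac32)H,0)$ and $x_0=0$. The function $\varphi$ is convex, continuous and nonnegative, and $\varphi(0)=0$ for $H$ large.

Let $S_i$ be the set of $X\in\ell^2$ such that $X_k=1$ for $k<i$, $0\le X_i\le1$, and $X_k=0$ for $k>i$. Suppose that $n$ is in the $i$-th block and that $X=x_n$ is within distance $1/4$ of $S_i$. Then $\|AX\|\le2$, $(AX)_i\ge1/2$, and $-1/4\le X_k\le5/4$ for all $k$. We run \eqref{eq:red} with $q+\chi$ in place of $\varphi$ for $j<K$, and with $\psi$ in place of $\varphi$ for $j\ge K$. This substitution is justified afterwards.

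\emph{Steps $j<K$.} One has $\prox_q(X,U)=(X-\epsilon A_0^*b,U-b)$, where $b=(U+\epsilon AX)/(1+5\epsilon^2)$. Also, $\partial\chi(H)=[\frac12H,(K+\frac32)H]$. Hence the $\zeta$-component of $Y_j$ equals $H$, and
\[
u_j=\big(0,(K+\tfrac12-j)H,\kappa_jAX\big)\qquad(1\le j\le K).
\]

\emph{Steps $j\ge K$.} The $\zeta$-component of $Y_j$ is $H/2$ for $j=K$, and $0$ afterwards. Let $\|U\|\le2\kappa$. Project each pair $(X_k,U_k)$ onto the hypograph of $\phi/m_k$, and denote the result by $(X_k',U_k-b_k)$. Then
\[
(U_k-2/m_k)_+\le b_k\le(U_k)_+,\qquad
X_k'=\begin{cases}\min(1,X_k+b_k/m_k)&\text{if }X_k<1,\\ X_k&\text{otherwise.}\end{cases}
\]
Since $b\ge0$ and $\|b\|\le2\kappa$, the function $\psi$ majorizes $(X,\xi)\mapsto\sum_kb_k(\xi_k-\phi(X_k)/m_k)$, with equality at $(X',U-b)$. This point is therefore $\prox_\psi(X,U)$, and the next value of $U$ is $b$. Starting from $U=\kappa AX$, we obtain $\|b\|\le2\kappa$ and $b_i\ge\kappa/2-2\ge\Lambda$ at every step $j<m_i$.

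At all the points $Y_j$ so computed, $q$ and $\psi$ are bounded by a constant depending only on $\epsilon$ and $K$. On the other hand, $\chi=H^2/8$ for $j<K$ and $\chi\le-H^2/8$ for $j\ge K$. For $H$ large, the function used at each step thus attains the maximum defining $\varphi$ at $Y_j$. Its subgradients there are subgradients of $\varphi$, so these points are the true iterates.

In \eqref{eq:red2}, the steps $j<K$ have total weight $2^{K-m_i}$. Hence $x_{n+1}$ is within $c\,2^{-m_i}$ of a convex combination $\widetilde X$ of the points $X'$, where $c$ depends only on $\epsilon$ and $K$. This combination satisfies
\[
X_k\le\widetilde X_k\le\max(X_k,1),\qquad\widetilde X_i\ge\min\Big(1,X_i+\frac\Lambda{m_i}\Big),\qquad\|(\widetilde X_k-X_k)_{k>i}\|\le\frac{2\kappa}{m_{i+1}}.
\]
So one outer step increases the distance to $S_i$ by at most $c\,2^{-m_i}+2\kappa/m_{i+1}$. At the end of the block, the $i$-th coordinate is at least $1-c\,n_i2^{-m_i}$, so replacing $S_i$ by $S_{i+1}$ increases the distance by at most $c\,n_i2^{-m_i}$. Select $(n_i)$ such that
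\[
\sum_{i\ge1}n_i\big(2c\,2^{-m_i}+2\kappa/m_{i+1}\big)\le1/4.
\]
By induction, the distance never exceeds $1/4$. In particular, $\|x_{n_i}\|\ge\sqrt i-1/4$.

\section{Study of Example \ref{ex:PR}}\label{ap:PR}

We prescribe the inner trajectories and define $\varphi$ as the supremum of one function per inner step, as in convex interpolation \cite{THG}. When $\tau=2$, the inner variable can keep oscillating while it moves by about $M_n^{-1/2}$ in a new direction at each step. The last step turns this motion into a displacement along $C$.

\subsection*{Construction}
Let $K=50$ and let $M_n$ be the least odd integer which is at least $\max(\overline M_n,K+1)$. Then $\sum_nM_n^{-1/2}=+\infty$. For a small absolute constant $\epsilon>0$ with $2K^2\epsilon^2\le1$, set
\[
J_n=M_n-1,\qquad\delta_n=\epsilon M_n^{-1/2},\qquad\eta_n=K\delta_n^2,\qquad k_j=(K-j)_+.
\]
Since $\sum_n\delta_n=+\infty$, there are signs $s_n=\pm1$ such that the sequence given by $X_0=0$ and $X_{n+1}=X_n+s_n\delta_n$ stays in $[-2,2]$ and does not converge.

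Let $a$, $(a_n)_{n\in\NN}$ be an orthonormal basis of $C$, and let $o_1,o_2,o_3$, $(e_{n,j})_{n\in\NN,\,j\ge1}$ be one of $C^\perp$. For $y\in\HH$, write $X=\scal ay$ and $\xi_i=\scal{o_i}y$. Define
\[
E_{n,j}=\delta_n\sqrt{\min(j,K)-1}\;e_{n,j},\qquad L_n(y)=2(\xi_2-1)+s_n(\xi_3-X/2),
\]
and
\begin{align*}
\chi_j(y)&=k_j\big((-1)^j\xi_2-1\big)-k_j^3/3,\\
\psi_{n,0}(y)&=\tfrac23(\xi_3-X/2)^2,\\
\psi_{n,j}(y)&=\eta_n\big((-1)^j\xi_1-1\big)+\scal{E_{n,j}+E_{n,j+1}+\delta_na_n}{y}\qquad(1\le j<J_n),\\
\psi_{n,J_n}(y)&=\scal{E_{n,J_n}+3\delta_na_n-3\delta_{n+1}a_{n+1}}{y}+2\delta_nL_n(y)-16\delta_n^2.
\end{align*}
The functions on the last two lines will be called \emph{regular} and \emph{final}, respectively. Let
\[
\varphi=\max\Big(0,\ \sup_{n\in\NN,\ 0\le j\le J_n}(\chi_j+\psi_{n,j})\Big),\qquad u_0=o_1+\big(1+K(K+1)\big)o_2.
\]
The function $\varphi$ is convex and bounded on bounded sets, hence continuous, and $\varphi(0)=0$. We claim that, starting from $x_0=3\delta_0a_0$,
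\begin{equation}\label{eq:claim}
x_n=X_na+3\delta_na_n.
\end{equation}
This sequence is bounded and does not converge weakly.

\subsection*{The inner trajectory}
Assume \eqref{eq:claim} at index $n$, and drop this index from $J_n$, $\delta_n$, $\eta_n$ and $E_{n,j}$. Let $\theta_j=1-(2j-1)\eta$, which lies in $[1/2,1]$ for $1\le j\le J$. Consider the points
\begin{align*}
u_j&=(-1)^j\big((\theta_j+\eta)o_1+(1+k_j+k_j^2)o_2+\tfrac{X_n}2o_3\big)+2E_j&&(1\le j\le J),\\
Y_0&=x_n-\tfrac{X_n}8a+o_1+(1+K^2)o_2+\tfrac{X_n}4o_3,\\
Y_j&=x_n-\delta a_n+(-1)^j\big(\theta_jo_1+(1+k_j^2)o_2+\tfrac{X_n}2o_3\big)+E_j-E_{j+1}&&(1\le j<J),\\
Y_J&=X_{n+1}a+3\delta_{n+1}a_{n+1}+(\theta_J+\eta)o_1\\
&\qquad+(1-4\delta)o_2+\big(\tfrac{X_n}2-2s_n\delta\big)o_3+E_J.
\end{align*}
Since $J$ is even and $k_J=0$, direct substitution gives
\[
u_{j+1}=u_j-2P_{C^\perp}Y_j\quad(j<J),\qquad x_n+u_j-Y_j=\nabla(\chi_j+\psi_{n,j})(Y_j)\quad(j\le J).
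\]
It is thus enough to show that $\chi_j+\psi_{n,j}$ attains the supremum defining $\varphi$ at $Y_j$. Then \eqref{eq:red} holds, and \eqref{eq:red2} gives $x_{n+1}=P_CY_J$, which is \eqref{eq:claim} at index $n+1$.

\subsection*{Comparison of the functions}
We have $\chi_j(Y_j)=2k_j^3/3$ and $\psi_{n,0}\ge0$. Using $2M_n\eta^2\le\delta^2$ and $\delta_{n+1}\le\delta$, we also find
\begin{align*}
\psi_{n,j}(Y_j)&=-(2j-1)\eta^2+\|E_j\|^2-\|E_{j+1}\|^2+2\delta^2\ge0\qquad(1\le j<J),\\
\psi_{n,J}(Y_J)&=49\delta^2-9\delta_{n+1}^2-21\delta^2-16\delta^2\ge3\delta^2.
\end{align*}
So the zero function is dominated. Now consider $\chi_{j'}+\psi_{n',j'}$ at $Y_j$.

Suppose first that $k_{j'}\ne k_j$. Since $|\xi_2|\le1+k_j^2$ at $Y_j$,
\[
\chi_j(Y_j)-\chi_{j'}(Y_j)\ge\tfrac13(k_j-k_{j'})^2(2k_j+k_{j'}).
\]
This is at least $1/3$, and at least $K/3$ if $j'=0$. On the other hand, $\psi_{n',0}(Y_j)\le3$, and $\psi_{n',j'}(Y_j)=O(\epsilon)$ for $j'\ge1$, uniformly in all indices. The competing function is therefore dominated when $\epsilon$ is small.

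Suppose next that $k_{j'}=k_j$. Then either $j'=j$ or $\min(j,j')\ge K$, and in both cases $\chi_{j'}=\chi_j$. If $j=0$, the two functions coincide. Two cases remain.
\begin{itemize}
\item Let $1\le j<J$. A regular function with $n'\ne n$ is nonpositive at $Y_j$, because $|\xi_1|\le1$. Consider a regular function with $n'=n$ and $j'\ne j$, so that $\min(j,j')\ge K$. If $j'-j$ is even, its value equals $\psi_{n,j}(Y_j)$. If $j'-j$ is odd, its value is smaller by at least $2\eta\theta_j-49\delta^2\ge0$. For a final function, we have $j\ge K$. Then $L_{n'}(Y_j)$ equals $0$ or $-4-s_{n'}X_n\le0$, and $\scal{E_{n',J_{n'}}}{Y_j}\le0$. Its value is thus at most $6\delta_{n'}^2-16\delta_{n'}^2<0$.
\item Let $j=J$. A regular function with $n'\ne n$ is at most $3\delta_{n+1}^2\le3\delta^2$ at $Y_J$. For a regular function with $n'=n$, the scalar product vanishes unless $j'=J-1$. In that case $j'$ is odd, and the value is at most $49\delta^2-\eta<0$. For a final function with $n'\ne n$, we have $L_{n'}(Y_J)=-\delta(8+\frac52s_ns_{n'})<0$, so its value is at most $9\delta_{n'}^2-16\delta_{n'}^2<0$.
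\end{itemize}
This completes the proof of \eqref{eq:claim}.

\section{Study of Example \ref{ex:one}}\label{ap:one}

The mechanism is a parametric resonance: $N_m$ is varied in phase with the rotation that the Douglas-Rachford method performs between two lines.

Let $\HH$ be the real Hilbert space of square-summable complex sequences $(z^{(k)})_{k\ge1}$, and let $C$ consist of the real sequences. Let $D=\{z\mid(\forall k)\ z^{(k)}\in e^{\mathrm i\theta_k}\RR\}$ and $z_0=(2^{-k})_{k\ge1}$. The point $0$ satisfies \eqref{eq:KT}.

Fix a small absolute constant $\epsilon\in\,]0,1/10]$ and set $m_0=0$. By assumption, we can successively choose integers $m_k>m_{k-1}$ and $\nu_k\ge\overline N_{m_k}$ such that $\sigma_k:=\rho^{\nu_k}\le\epsilon$ and $m_k\sigma_k^2$ is as large as we wish. Set $\theta_k=\epsilon\sigma_k$. For $m_{k-1}\le m<m_k$, take
\[
N_m=\nu_k\quad\text{if }\sin\big(2\arg z_m^{(k)}\big)\ge0,\qquad N_m=2\nu_k\quad\text{otherwise}.
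\]

We now examine the $k$-th coordinate and omit the index $k$ from $z_m^{(k)}$, $\theta_k$ and $\sigma_k$. Let $\varepsilon_m=z_{m+1/2}-\operatorname{Re}z_m$ and $\varrho_m=\rho^{N_m}\le\epsilon$. Each inner step multiplies the deviation from $\operatorname{Re}z_m$ by $\rho$. Therefore $\varepsilon_0=0$ and
\begin{equation}\label{eq:res}
z_{m+1}=e^{\mathrm i\theta}\cos\theta\;z_m+e^{2\mathrm i\theta}\varepsilon_m,\qquad
\varepsilon_{m+1}=\varrho_{m+1}\big(\varepsilon_m-\operatorname{Re}(z_{m+1}-z_m)\big).
\end{equation}
By induction, $|\varepsilon_m|\le4\varrho_m\theta|z_m|$ and $|z_{m+1}-z_m|\le2\theta|z_m|$. In particular, $|z_{m+1}|\ge|z_m|/2$ for every $m$.

Let $m_{k-1}<m<m_k$ and $\phi_m=\arg z_m$. Since $\varrho_{m-1}$, $\varrho_m$ and $\theta$ are at most $\sigma$, \eqref{eq:res} gives $\varepsilon_m=\varrho_m\theta|z_m|(\sin\phi_m+O(\sigma))$. Consequently,
\[
\log\frac{z_{m+1}}{z_m}=\mathrm i\theta+\varrho_m\theta\,e^{-\mathrm i\phi_m}\sin\phi_m+O(\theta^2+\sigma^2\theta),
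\]
with absolute implied constants. The phase thus advances by $\theta(1+O(\epsilon))$ at each step and, by the choice of $N_m$,
\[
\ln\frac{|z_{m+1}|}{|z_m|}\ge\epsilon\sigma^2\big(\tfrac12(\sin2\phi_m)_+-O(\epsilon)\big).
\]
The mean of $(\sin2\phi)_+$ over a period is $1/\pi$. For $\epsilon$ small and $(m_k-m_{k-1})\theta$ large, the mean of $(\sin2\phi_m)_+$ over $m_{k-1}<m<m_k$ is hence at least $1/4$. It follows that
\[
\ln|z_{m_k}|\ge\frac{\epsilon\sigma^2}{10}(m_k-m_{k-1}-1)-(k+m_{k-1}+1)\ln2.
\]
The right-hand side exceeds $k$ when $m_k\sigma_k^2$ is chosen large enough. The sequence $(z_m)$ is then unbounded in $\HH$.

\begin{thebibliography}{99}

\bibitem{BTB} M. Barr\'e, A. Taylor and F. Bach, Principled analyses and design of first-order methods with inexact proximal operators, \emph{Math. Program.} 201 (2023); arXiv:2006.06041.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

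\bibitem{BPR} S. Bonettini, M. Prato and S. Rebegoldi, A nested primal-dual FISTA-like scheme for composite convex optimization problems, \emph{Comput. Optim. Appl.} 84 (2023).

\bibitem{CPP} C. Chaux, J.-C. Pesquet and N. Pustelnik, Nested iterative algorithms for convex constrained image recovery problems, \emph{SIAM J. Imaging Sci.} 2 (2009); arXiv:0806.3920.

\bibitem{CL} J. Chen and I. Loris, On starting and stopping criteria for nested primal-dual iterations, \emph{Numer. Algorithms} 82 (2019), 605--621.

\bibitem{Com} P. L. Combettes, Solving monotone inclusions via compositions of nonexpansive averaged operators, \emph{Optimization} 53 (2004), 475--504.

\bibitem{CW} P. L. Combettes and V. R. Wajs, Signal recovery by proximal forward-backward splitting, \emph{Multiscale Model. Simul.} 4 (2005), 1168--1200.

\bibitem{Condat} L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, \emph{J. Optim. Theory Appl.} 158 (2013).

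\bibitem{DY} D. Davis and W. Yin, Faster convergence rates of relaxed Peaceman-Rachford and ADMM under regularity assumptions, \emph{Math. Oper. Res.} 42 (2017), 783--805; numbering as in arXiv:1407.5210.

\bibitem{DY3} D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, \emph{Set-Valued Var. Anal.} 25 (2017).

\bibitem{DFS} F.-X. Dup\'e, J. M. Fadili and J.-L. Starck, A proximal iteration for deconvolving Poisson noisy images using sparse representations, \emph{IEEE Trans. Image Process.} 18 (2009).

\bibitem{HanHe} D. Han and B. He, A new accuracy criterion for approximate proximal point algorithms, \emph{J. Math. Anal. Appl.} 263 (2001), 343--354.

\bibitem{LH} K. Liu and J. Hu, Sharp last-iterate objective bounds for Douglas-Rachford splitting, arXiv:2612.01305, 2026.

\bibitem{NWY} M. K. Ng, F. Wang and X. Yuan, Inexact alternating direction methods for image recovery, \emph{SIAM J. Sci. Comput.} 33 (2011).

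\bibitem{PSB} P. Patrinos, L. Stella and A. Bemporad, Douglas-Rachford splitting: complexity estimates and accelerated variants, \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{RFP} H. Raguet, J. Fadili and G. Peyr\'e, A generalized forward-backward splitting, \emph{SIAM J. Imaging Sci.} 6 (2013).

\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, \emph{Adv. Neural Inf. Process. Syst.}, 2011; arXiv:1109.2415.

\bibitem{SZ} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, \emph{Proc. Int. Conf. Machine Learning}, 2013.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, \emph{Math. Program.} 161 (2017), 307--345.

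\bibitem{TP} A. Themelis and P. Patrinos, Douglas-Rachford splitting and ADMM for nonconvex optimization: tight convergence results, \emph{SIAM J. Optim.} 30 (2020).

\bibitem{VSBV} S. Villa, S. Salzo, L. Baldassarre and A. Verri, Accelerated and inexact forward-backward algorithms, \emph{SIAM J. Optim.} 23 (2013).

\bibitem{Vu} B. C. V\~u, A splitting algorithm for dual monotone inclusions involving cocoercive operators, \emph{Adv. Comput. Math.} 38 (2013).

\end{thebibliography}
\end{document}
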